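\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage{mathptmx}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title[Radial positive definite independent kernels]{Characterization of the radial positive definite independent kernels using the discrete cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Positive definite independent kernels were introduced by Guella as a common extension of the kernels behind HSIC and distance covariance. He showed that those which are radial on all products of two Euclidean spaces correspond to the Bernstein functions of two variables, and he found their integral representation. We give a short elementary proof of this theorem, in which the representing measure is built from Fourier coefficients on a discrete cube. The proof needs neither Schoenberg's theorem, nor the Hausdorff--Bernstein--Widder theorem, nor bimeasures.
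\end{abstract}

\maketitle

\tableofcontents

\section{\textbf{Introduction}}

Two probabilities $\pi,\pi'$ on $X\times Y$ with equal marginals can be compared by choosing a symmetric kernel $\mathfrak{I}$ and computing
$$
\int_{X\times Y}\int_{X\times Y}\mathfrak{I}((x,y),(x',y'))\,d[\pi-\pi'](x,y)\,d[\pi-\pi'](x',y').
$$
When $\pi'$ is the product of the marginals of $\pi$, this number serves as a measure of dependence. The Hilbert--Schmidt independence criterion (HSIC) \cite{gretton} and distance covariance \cite{szekely} arise from kernels that split into a factor on $X$ and a factor on $Y$. Guella \cite{guella} removed this restriction. He calls $\mathfrak{I}$ positive definite independent (PDI) if the integral is nonnegative for all such $\pi,\pi'$ of finite support.

On Euclidean spaces the natural candidates are the radial kernels
\begin{equation}\label{radial}
g(\|x-x'\|^{2},\|y-y'\|^{2}),\qquad x,x'\in\mathbb{R}^{d},\quad y,y'\in\mathbb{R}^{d'}.
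\end{equation}
For example, $g(s,t)=\sqrt{st}$ gives distance covariance, while $g(s,t)=(s+t)^{3/2}-s^{3/2}-t^{3/2}$ gives a PDI kernel that does not split. The characterization announced in the abstract of \cite{guella}, which is Theorem 4.4 there, concerns continuous $g$ vanishing on both axes. It says that \eqref{radial} is PDI in all dimensions exactly when $g$ is a Bernstein function of two variables, and that these functions are the mixtures of the products $(1-e^{-r_{1}s})(1-e^{-r_{2}t})/(r_{1}r_{2})$. Our purpose is to prove this theorem in full from first principles.

The original proof depends on three substantial results. The representation of the conditionally negative definite radial kernels \cite{schoenberg,neumann} is applied once in each variable, and its uniqueness turns the resulting family of measures into a bimeasure. An extension theorem from \cite{berg} turns the bimeasure into a measure. Finally, Bochner's two variable form \cite{bochner} of the Hausdorff--Bernstein--Widder theorem supplies the link with Bernstein functions. The later extension to more variables \cite{guellaseveral} also starts from the one variable representation and its uniqueness. Both papers describe their method as nonconstructive.

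In Section \ref{main} we state the theorem with a fourth equivalent condition, namely that certain Fourier coefficients of $g$ on a discrete cube are nonnegative. This condition follows directly from the PDI property, and also from the Bernstein property. Conversely, after the substitution $1-2p=e^{-s/n}$, $1-2q=e^{-t/n}$, a Bernstein polynomial of $g(2np,2nq)$ is \emph{exactly} a finite sum of products $(1-e^{-r_{1}s})(1-e^{-r_{2}t})$, with those Fourier coefficients as weights. Passing to the limit gives the representation. Beyond calculus and elementary probability, the only tool is the weak compactness of bounded sets of measures on a compact square. No one variable case of the theorem is assumed.

The ingredients have a history. Extracting finite differences from a radial kernel by adding orthogonal directions is the idea behind the proof of Schoenberg's theorem in \cite[Theorem 7.13]{wendland}. K\"uhn and Schilling \cite{kuhn} trace it to Harzallah, Kuelbs, and Wells and Williams. Alman et al.\ \cite{alman} diagonalize kernel matrices on the vertices of a box by the characters of the cube, in order to show that certain functions of one variable are completely monotone or Bernstein. Our first implication is a two variable form of these arguments, which by themselves give sign conditions and leave the measure to the classical representation theorems. Damase and Pascoe \cite[Section 4]{damase} use the cube, with estimates for Krawtchouk polynomials, to prove Schoenberg's theorem on positivity preservers, and Khoshnevisan \cite{khoshnevisan} proves the radial theorem through the law of large numbers. Combining Bernstein polynomials with compactness is the classical way to solve the Hausdorff moment problem \cite[Chapter VII]{feller}, and Equation \eqref{noise} below is the standard formula for the noise operator \cite[Chapter 2]{odonnell}. What we add is the observation that these devices together produce the measure in both variables at once, and from either hypothesis.

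In Section \ref{consequences} we deduce an approximation formula for the measure and recover the description of the PDI kernels that depend on $\|x-x'\|^{2}+\|y-y'\|^{2}$. Notation is fixed in Section \ref{definitions}, and all proofs are collected in Section \ref{proofs}.

\section{\textbf{Definitions}}\label{definitions}

All measures are Borel. We use the following form of Helly's selection theorem: on a compact metrizable space, every sequence of nonnegative measures with bounded total masses has a subsequence that converges weakly (that is, against every continuous function) to a finite nonnegative measure.

\medskip
-\textbf{Positive definite independent kernels}

\begin{defn}[\cite{guella}]\label{PDI}
A real symmetric kernel $\mathfrak{I}$ on $X\times Y$ is \textbf{Positive Definite Independent (PDI)} if
$$
\sum_{i,j}\sum_{k,l}c_{i,k}c_{j,l}\,\mathfrak{I}((x_{i},y_{k}),(x_{j},y_{l}))\geq 0
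$$
whenever $(x_{i})$ and $(y_{k})$ are finite families of distinct points of $X$ and of $Y$, and $(c_{i,k})$ is a real matrix all of whose rows and columns sum to zero.
\end{defn}

A kernel that depends only on $(x,x')$, or only on $(y,y')$, contributes zero to such a sum.

\medskip
-\textbf{Bernstein functions of two variables}

Let $g:[0,\infty)^{2}\to\mathbb{R}$ be continuous. It is \textbf{zero at the boundary} if $g(s,t)=0$ whenever $st=0$. It is a \textbf{Bernstein function of two variables} if it is smooth on $(0,\infty)^{2}$ and $\partial_{1}\partial_{2}g$ is completely monotone, which means that
\begin{equation}\label{signs}
(-1)^{j+l}\partial_{1}^{j}\partial_{2}^{l}g(s,t)\geq 0,\qquad j,l\geq 1,\quad s,t>0.
\end{equation}
For $t\geq 0$ and $0<r<\infty$ we write
$$
b_{r}(t):=\frac{1+r}{r}(1-e^{-rt}),\qquad b_{0}(t):=t,
$$
and we set $b_{\infty}(t):=1$ for $t>0$. For each $t>0$ the function $r\mapsto b_{r}(t)$ is nonnegative and continuous on the compact interval $[0,\infty]$. Moreover $b_{r}(1)\geq 1$, because $e^{-r}\leq 1/(1+r)$.

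\medskip
-\textbf{The discrete cube}

Let $Q_{N}:=\{0,1\}^{N}\subset\mathbb{R}^{N}$. We write $|x|$ for the number of ones in $x$, and $\oplus$ for addition modulo $2$, so that $\|x-x'\|^{2}=|x\oplus x'|$. For $\xi\in Q_{N}$ let $\chi_{\xi}(x):=(-1)^{\langle\xi,x\rangle}$. Then
$$
\chi_{\xi}(x)\chi_{\xi}(x')=\chi_{\xi}(x\oplus x'),\qquad \sum_{x\in Q_{N}}\chi_{\xi}(x)=0\quad\text{if }\xi\neq 0,
$$
and the $2^{N}$ functions $\chi_{\xi}$ form an orthogonal basis of the functions on $Q_{N}$. Given $g$ and $h>0$, we therefore have the expansion
\begin{equation}\label{fourier}
g(h|x|,h|y|)=\sum_{\xi,\eta\in Q_{N}}w_{N,h}(\xi,\eta)\chi_{\xi}(x)\chi_{\eta}(y),\qquad x,y\in Q_{N},
\end{equation}
with the \textbf{Fourier coefficients}
$$
w_{N,h}(\xi,\eta):=4^{-N}\sum_{x,y\in Q_{N}}\chi_{\xi}(x)\chi_{\eta}(y)\,g(h|x|,h|y|).
$$

Let $\mathbb{E}_{p,q}$ denote expectation when the $2N$ coordinates of $(x,y)\in Q_{N}\times Q_{N}$ are independent, each $x_{i}$ being $1$ with probability $p$ and each $y_{i}$ being $1$ with probability $q$. By independence,
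\begin{equation}\label{noise}
\mathbb{E}_{p,q}\,[\chi_{\xi}(x)\chi_{\eta}(y)]=(1-2p)^{|\xi|}(1-2q)^{|\eta|}.
\end{equation}
We also need the classical convergence of Bernstein polynomials, whose short proof is recalled in Section \ref{proofs}.

\begin{lem}\label{weierstrass}
If $F$ is continuous on $[0,1]^{2}$, then $\mathbb{E}_{p,q}\,F(|x|/N,|y|/N)\to F(p,q)$ as $N\to\infty$, uniformly in $(p,q)\in[0,1]^{2}$.
\end{lem}

\section{\textbf{Radial PDI kernels and Bernstein functions}}\label{main}

The equivalence of $(i)$, $(ii)$ and $(iii)$ below is Theorem 4.4 of \cite{guella}. Condition $(iv)$ is the one through which our proof passes.

\begin{theorem}\label{characterization}
For a continuous $g:[0,\infty)^{2}\to\mathbb{R}$ that is zero at the boundary, these four statements are equivalent.
\begin{enumerate}
\item[$(i)$] For all $d,d'\in\mathbb{N}$, the kernel \eqref{radial} is PDI on $\mathbb{R}^{d}\times\mathbb{R}^{d'}$.
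\item[$(ii)$] There is a finite nonnegative measure $\sigma$ on $[0,\infty)^{2}$ such that
$$
g(s,t)=\int_{[0,\infty)^{2}}b_{r_{1}}(s)\,b_{r_{2}}(t)\,d\sigma(r_{1},r_{2}),\qquad s,t\geq 0.
$$
\item[$(iii)$] $g$ is a Bernstein function of two variables.
\item[$(iv)$] $w_{N,h}(\xi,\eta)\geq 0$ for all $N\in\mathbb{N}$, $h>0$ and $\xi,\eta\in Q_{N}\setminus\{0\}$.
\end{enumerate}
\end{theorem}

We show that each of $(i)$ and $(iii)$ implies $(iv)$, that $(iv)$ implies $(ii)$, and that $(ii)$ implies both $(i)$ and $(iii)$. In particular, the PDI property only has to be tested on the vertices of cubes, with matrices $(c_{i,k})$ of rank one and entries $\pm1$.

\section{\textbf{Consequences of the characterization}}\label{consequences}

The proof of Theorem \ref{characterization} obtains $\sigma$ from the finitely supported measures
\begin{equation}\label{sigman}
\sigma_{n}:=\sum_{\xi,\eta\in Q_{N}\setminus\{0\}}w_{N,h}(\xi,\eta)\,\frac{|\xi|}{n+|\xi|}\,\frac{|\eta|}{n+|\eta|}\;\delta_{(|\xi|/n,\,|\eta|/n)},
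\end{equation}
where $h=2n/N$ and $N=N(n)$ is any integer large enough for Equation \eqref{choice} below to hold. Passing to a subsequence turns out to be unnecessary.

\begin{cor}\label{unique}
If $g$ satisfies the conditions of Theorem \ref{characterization}, then the measure $\sigma$ is unique and $\sigma_{n}\to\sigma$ weakly on $[0,\infty]^{2}$.
\end{cor}

Uniqueness is also part of \cite[Theorem 4.3]{guella}. As an illustration take $g(s,t)=st$. For nonzero $\xi,\eta$, the coefficient $w_{N,h}(\xi,\eta)$ equals $h^{2}/4$ if $|\xi|=|\eta|=1$ and vanishes otherwise. Hence $\sigma_{n}=(n/(n+1))^{2}\delta_{(1/n,1/n)}$, which tends to $\sigma=\delta_{(0,0)}$.

The next statement is the equivalence of $(ii)$ and $(iv)$ in \cite[Corollary 4.5]{guella}. With $f(t)=t^{3/2}$ it gives the second example in the Introduction.

\begin{cor}\label{sums}
Let $f:[0,\infty)\to\mathbb{R}$ be continuous. The kernel $f(\|x-x'\|^{2}+\|y-y'\|^{2})$ is PDI on every $\mathbb{R}^{d}\times\mathbb{R}^{d'}$ if and only if $f$ is smooth on $(0,\infty)$ and $(-1)^{m}f^{(m)}\geq 0$ there for all $m\geq 2$.
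\end{cor}

\section{\textbf{Proofs}}\label{proofs}

\subsection{\textbf{Section \ref{definitions}}}

\begin{proof}[\textbf{Proof of Lemma \ref{weierstrass}}]
Let $\varepsilon>0$. Since $F$ is bounded and uniformly continuous, there is a $C$ with $|F(a)-F(a')|\leq\varepsilon+C\|a-a'\|^{2}$ for all $a,a'\in[0,1]^{2}$. The mean squared distance from $(|x|/N,|y|/N)$ to $(p,q)$ is $(p(1-p)+q(1-q))/N$. So the error is at most $\varepsilon+C/(2N)$.
\end{proof}

\subsection{\textbf{Section \ref{main}}}

\begin{proof}[\textbf{Proof of Theorem \ref{characterization}}]
\hfill

\noindent$\bullet$ $(i)\Rightarrow(iv)$. In Definition \ref{PDI} take the points $\sqrt{h}\,x$ and $\sqrt{h}\,y$, for $x,y\in Q_{N}$, and the matrix $c_{x,y}=\chi_{\xi}(x)\chi_{\eta}(y)$. Its rows and columns sum to zero because $\xi$ and $\eta$ are nonzero. Hence
$$
0\leq\sum_{x,x',y,y'\in Q_{N}}\chi_{\xi}(x\oplus x')\chi_{\eta}(y\oplus y')\,g(h|x\oplus x'|,h|y\oplus y'|)=16^{N}w_{N,h}(\xi,\eta).
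$$

\smallskip
\noindent$\bullet$ $(iii)\Rightarrow(iv)$. Put $j=|\xi|\geq1$ and $l=|\eta|\geq 1$, and consider the mixed difference
$$
D(s,t):=\sum_{x\in Q_{j}}\sum_{y\in Q_{l}}(-1)^{|x|+|y|}g(s+h|x|,t+h|y|).
$$
For $s,t>0$, the fundamental theorem of calculus, applied $j+l$ times, gives
$$
D(s,t)=\int_{[0,h]^{j+l}}(-1)^{j+l}\partial_{1}^{j}\partial_{2}^{l}g\Big(s+\sum_{i\leq j}a_{i},\;t+\sum_{i>j}a_{i}\Big)\,da,
$$
which is nonnegative by \eqref{signs}. By continuity $D\geq 0$ on $[0,\infty)^{2}$. In the definition of $w_{N,h}(\xi,\eta)$, sum first over the $x_{i}$ with $\xi_{i}=1$ and the $y_{i}$ with $\eta_{i}=1$. This yields
$$
4^{N}w_{N,h}(\xi,\eta)=\sum_{u=0}^{N-j}\sum_{v=0}^{N-l}\binom{N-j}{u}\binom{N-l}{v}D(hu,hv)\geq 0.
$$

\smallskip
\noindent$\bullet$ $(iv)\Rightarrow(ii)$. Fix $n\in\mathbb{N}$. By Lemma \ref{weierstrass} we can choose $N$ such that, with $h=2n/N$, the polynomial $B(p,q):=\mathbb{E}_{p,q}\,g(h|x|,h|y|)$ satisfies
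\begin{equation}\label{choice}
|B(p,q)-g(2np,2nq)|\leq 1/n,\qquad p,q\in[0,1].
\end{equation}
By \eqref{fourier} and \eqref{noise},
$$
B(p,q)=\sum_{\xi,\eta\in Q_{N}}w_{N,h}(\xi,\eta)(1-2p)^{|\xi|}(1-2q)^{|\eta|}.
$$
Since $g$ is zero at the boundary, $B$ vanishes when $pq=0$. Therefore
\begin{align*}
B(p,q)&=B(p,q)-B(p,0)-B(0,q)+B(0,0)\\
&=\sum_{\xi,\eta\in Q_{N}\setminus\{0\}}w_{N,h}(\xi,\eta)\big(1-(1-2p)^{|\xi|}\big)\big(1-(1-2q)^{|\eta|}\big).
\end{align*}
Given $s,t>0$, define $p,q\in(0,1/2)$ by $1-2p=e^{-s/n}$ and $1-2q=e^{-t/n}$. The last sum then equals $\int b_{r_{1}}(s)b_{r_{2}}(t)\,d\sigma_{n}$, where $\sigma_{n}$ is the measure \eqref{sigman}, and $\sigma_{n}\geq0$ by $(iv)$. As $n\to\infty$ we have $2np=n(1-e^{-s/n})\to s$, and likewise $2nq\to t$. So \eqref{choice} and the continuity of $g$ give
\begin{equation}\label{limit}
\lim_{n\to\infty}\int b_{r_{1}}(s)\,b_{r_{2}}(t)\,d\sigma_{n}(r_{1},r_{2})=g(s,t),\qquad s,t>0.
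\end{equation}

Since $b_{r}(1)\geq 1$, the case $s=t=1$ shows that the masses of the $\sigma_{n}$ are bounded. Let $\sigma$ be the weak limit of a subsequence on the compact square $[0,\infty]^{2}$. The integrand in \eqref{limit} is continuous on this square, so
$$
g(s,t)=\int_{[0,\infty]^{2}}b_{r_{1}}(s)\,b_{r_{2}}(t)\,d\sigma(r_{1},r_{2}),\qquad s,t>0.
$$
Taking $t=1$ we get $\sigma(\{\infty\}\times[0,\infty])\leq g(s,1)$, and $g(s,1)\to g(0,1)=0$ as $s\to0$. In the same way $\sigma([0,\infty]\times\{\infty\})=0$. Thus $\sigma$ is carried by $[0,\infty)^{2}$, and the formula in $(ii)$ holds for $s,t>0$. When $st=0$ both of its sides vanish.

\smallskip
\noindent$\bullet$ $(ii)\Rightarrow(i)$. The sum in Definition \ref{PDI} is linear in $g$, so it suffices to treat $g(s,t)=b_{r_{1}}(s)b_{r_{2}}(t)$. By continuity in $(r_{1},r_{2})$ we may assume $r_{1},r_{2}>0$. Then $g$ is a positive multiple of
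$$
1-e^{-r_{1}s}-e^{-r_{2}t}+e^{-r_{1}s-r_{2}t}.
$$
The first three terms contribute zero. Put $z_{i,k}=(\sqrt{2r_{1}}\,x_{i},\sqrt{2r_{2}}\,y_{k})$ and let $Z$ be a standard Gaussian vector in $\mathbb{R}^{d+d'}$. The fourth term contributes
$$
\sum_{i,j}\sum_{k,l}c_{i,k}c_{j,l}\,e^{-\|z_{i,k}-z_{j,l}\|^{2}/2}=\mathbb{E}\,\Big|\sum_{i,k}c_{i,k}\,e^{\sqrt{-1}\langle Z,z_{i,k}\rangle}\Big|^{2}\geq 0.
$$

\smallskip
\noindent$\bullet$ $(ii)\Rightarrow(iii)$. The function $b_{r}(t)$ and each of its derivatives $b_{r}^{(j)}(t)=(1+r)(-r)^{j-1}e^{-rt}$ are bounded for $r\geq0$ and $t$ in a compact subset of $(0,\infty)$. We may therefore differentiate under the integral sign. So $g$ is smooth on $(0,\infty)^{2}$, and for $j,l\geq1$
\begin{equation}\label{derivatives}
(-1)^{j+l}\partial_{1}^{j}\partial_{2}^{l}g(s,t)=\int r_{1}^{j-1}r_{2}^{l-1}e^{-r_{1}s-r_{2}t}(1+r_{1})(1+r_{2})\,d\sigma(r_{1},r_{2}),
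\end{equation}
which is nonnegative.
\end{proof}

\subsection{\textbf{Section \ref{consequences}}}

\begin{proof}[\textbf{Proof of Corollary \ref{unique}}]
Let $\tau$ be the image on $[0,1]^{2}$ of the finite measure $e^{-r_{1}-r_{2}}(1+r_{1})(1+r_{2})\,d\sigma$ under the homeomorphism $(r_{1},r_{2})\mapsto(e^{-r_{1}},e^{-r_{2}})$ from $[0,\infty)^{2}$ onto $(0,1]^{2}$. By \eqref{derivatives}, the moment of $\tau$ of order $(m,m')$ is $\partial_{1}\partial_{2}g(1+m,1+m')$. Polynomials are dense in $C([0,1]^{2})$ by Lemma \ref{weierstrass}, so $g$ determines $\tau$, and hence $\sigma$.

The proof of $(iv)\Rightarrow(ii)$ shows that every subsequence of $(\sigma_{n})$ has a further subsequence that converges weakly to a measure representing $g$. This limit must be $\sigma$, so the whole sequence converges to $\sigma$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{sums}}]
The function $g(s,t):=f(s+t)-f(s)-f(t)+f(0)$ is continuous and zero at the boundary, and it produces the same sums in Definition \ref{PDI} as $f(s+t)$. By Theorem \ref{characterization}, the kernel is PDI in all dimensions if and only if $g$ is a Bernstein function of two variables.

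If $f$ is smooth on $(0,\infty)$, then $g$ is smooth on $(0,\infty)^{2}$ and $\partial_{1}^{j}\partial_{2}^{l}g(s,t)=f^{(j+l)}(s+t)$ for $j,l\geq1$. In that case \eqref{signs} is precisely the stated sign condition on $f$. It remains to see that $f$ is smooth whenever $g$ is. Integrating the definition of $g$ over $1\leq t\leq2$ gives
$$
f(s)=\int_{s+1}^{s+2}f(a)\,da-\int_{1}^{2}g(s,t)\,dt-\int_{1}^{2}f(t)\,dt+f(0).
$$
If $g$ is smooth and $f\in C^{m}((0,\infty))$, the right side belongs to $C^{m+1}((0,\infty))$. Induction from $m=0$ completes the proof.
\end{proof}

\end{document}
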